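# Tight Description-Length and Oracle Bounds for Episodic Multi-Objective Bilevel Optimization with a Nonconvex Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel meta-learning is trained in episodes, each with its own lower-level problem. With a strongly convex lower level, the shared parameter $x\in\mathbb R^{d_x}$ determines the response to a new task. We determine how much must be stored when the lower level is nonconvex.

We study Moreau-gap Pareto stationarity in the optimistic formulation, for distributions of smooth unconstrained tasks with nonnegative Lipschitz upper-level losses, a mild initial condition and exact first-order oracles. Let $\varepsilon_c$ and $\varepsilon_s$ be the gap and residual tolerances, and let $N=\varepsilon_c^{-1}\varepsilon_s^{-2}$. We give a Hessian-free method that replays its training trajectory on each new task. It uses $O(N^{3/2})$ episodes with $O(N)$ queries each, and it outputs $O(Nd_x)$ bits.

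Our main theorem shows that this output cannot be compressed. In dimensions of order at least $N\log(NQ)$, every method that adapts with $Q$ queries needs $\Omega(Nd_x)$ bits in the worst case, however long it trains. This hard lower level is unbounded below. Under a Polyak–Łojasiewicz condition we still obtain $\Omega(d_x/(\varepsilon_c+\varepsilon_s^2))$ bits. In high dimension, the episode and query counts are also optimal among randomized learners that keep at most a small multiple of $N$ episodes open at once.

## 1 Introduction

Many learning problems balance several criteria, each evaluated after an inner training problem has been solved. Jiang and Huang (2026) treated such multi-objective bilevel problems without lower-level convexity. Their method, MOMEHA, penalizes a Moreau gap and converges to a Pareto stationary point of the lower-level stationary relaxation. Their first application is few-shot meta-learning.

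In meta-learning every episode brings a new task $\xi\sim\mathcal D$, and hence a new lower-level problem. The optimistic formulation, in which the two levels are chosen jointly, becomes

$$
\min_{x,\ \mathbf y(\cdot)}\ \big[\mathbb E f_i(x,\mathbf y(\xi);\xi)\big]_{i=1}^m
\quad\text{s.t.}\quad \mathbf y(\xi)\in\arg\min_y g(x,y;\xi)\ \text{ almost surely.}\tag{1}
$$

The theory of MOMEHA does not cover (1). Its deterministic and stochastic versions both maintain one lower-level vector, and their descent arguments carry that vector from step to step. A new task has no previous iterate. Restarting is harmless under strong convexity. Without it, a restart may reach a different stationary point and lose the progress made in training.

This raises two questions. Can (1) be solved to stationarity at a cost that is independent of the number of tasks? If so, what must the trained system store in order to adapt to a task it has never seen? Table 1 summarizes our answers.

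| Resource | Replay method | Lower bound | Scope of the lower bound |
|---|---|---|---|
| Bits stored after training | $O(Nd_x)$ | $\Omega(Nd_x)$ | unlimited training |
| Queries on a new task | $O(N)$ | $\Omega(N)$ | unlimited training and storage |
| Training episodes | $O(N^{3/2})$ | $\Omega(N^{3/2})$ | at most $\kappa N$ open episodes |
| Training queries | $O(N^{5/2})$ | $\Omega(N^{5/2})$ | at most $\kappa N$ open episodes |

*Table 1: Complexity of $(\varepsilon_c,\varepsilon_s)$-Pareto stationarity under Assumptions 1 and 2. Here $N=\varepsilon_c^{-1}\varepsilon_s^{-2}$ and $\kappa$ is a small absolute constant. The lower bounds hold for small tolerances and sufficiently high dimension.*

Our contributions are the following.

1. We give a Hessian-free, preference-guided method for the stationary relaxation of (1). It keeps no per-task state and needs no constraint qualification (Theorem 1).
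2. We prove that, in the worst case, any adaptation rule needs as many bits as this method's whole training trajectory, up to a constant factor (Theorem 2). A bounded number of fixed-precision meta-models therefore cannot suffice.
3. We prove matching bounds on episodes and queries, within the scope shown in Table 1 (Theorem 3).
4. We show that polynomial growth of the description persists under a Polyak–Łojasiewicz (PL) condition, where the stationary relaxation is exact (Theorem 4).

## 2 Related Works

### 2.1 Multi-Objective Bilevel Optimization

The Moreau envelope reformulation is due to Gao et al. (2023), and Liu et al. (2024) gave a single-loop method for it. Jiang and Huang (2026) combined it with the smooth Tchebycheff scalarization of Lin et al. (2024). They obtained a joint rate of $O(T^{-1/3})$ when the penalty values stay bounded along the trajectory. Zhang et al. (2026) treated convex lower levels. For one objective, Alcantara et al. (2026) computed KKT points of a relaxed gap constraint under a constraint qualification. Each of these analyses concerns one fixed lower-level problem.

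### 2.2 Problems with Many Lower Levels

Contextual stochastic bilevel optimization (Hu et al., 2023) allows infinitely many tasks but assumes strongly convex lower levels. In personalized federated learning, Pillutla et al. (2022) allow nonconvexity by keeping a state for each of finitely many clients. Singhal et al. (2021) instead rebuild local parameters from scratch.

Our method represents a function by the steps that produced it, as gradient boosting does (Friedman, 2001). It uses the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018) and gradient coding in the spirit of Alistarh et al. (2017).

### 2.3 Lower Bounds

Sharp stochastic bounds are known for one strongly convex lower level (Gu et al., 2026; Pan and Yang, 2026). Our oracle bound builds on the chains of Carmon et al. (2020) and on the idea of Arjevani et al. (2023) of placing noise only on the next link. Our squashed scores, gates and weakly biased sign vectors follow the dense weak hiding construction of Peng et al. (2026).

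Using a direct-product estimate to bound the power of advice is a standard technique (see, e.g., Aaronson, 2005). The cyclic instance of Appendix C and the resulting description-length bound are, to our knowledge, new.

## 3 Preliminaries

### 3.1 Problem Setup

A task consists of functions $f_1,\dots,f_m,g$ on $\mathbb R^{d_x}\times\mathbb R^{d_y}$. A *query* to a task returns their values and gradients at one point. All maps are assumed measurable, and we usually omit $\xi$.

A *learner* is a randomized algorithm that draws independent tasks, called *episodes*, and queries them adaptively. An episode is *open* from its first query to its last.

A *rule* $\mathbf y$ is a possibly randomized map from tasks to $\mathbb R^{d_y}$. The expectation $\mathbb E$ and the norm $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$ include the rule's randomness.

A *$Q$-query decoder* is a randomized algorithm that reads a binary string, makes at most $Q$ queries to a new task, and returns a vector $y$. Each string therefore defines a rule. The decoder has unlimited computing power and may depend on the tolerances and dimensions, but not on $\mathcal D$. It may query the $f_i$, as the optimistic formulation permits. Our method uses this access. Our lower bounds also cover rules that query only $g$.

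### 3.2 Related Concepts

Suppose $\nabla g$ is $1$-Lipschitz, and fix $\gamma=1/4$. The Moreau gap of a task is

$$
q(x,y)=g(x,y)-\min_\theta\Big\{g(x,\theta)+\tfrac1{2\gamma}\|\theta-y\|^2\Big\}.
$$

The inner problem is $3$-strongly convex and $5$-smooth. Its minimizer $\theta^*=\theta^*(x,y)$ satisfies the following standard relations (Liu et al., 2024; Jiang and Huang, 2026):

$$
\theta^*=y-\gamma\nabla_yg(x,\theta^*),\qquad \nabla q(x,y)=\nabla g(x,y)-\nabla g(x,\theta^*),\tag{2}
$$

$$
\tfrac1{10}\|\nabla_yg\|^2\le q\le\tfrac16\|\nabla_yg\|^2,\qquad q\ge\tfrac32\|y-\theta^*\|^2 .\tag{3}
$$

The fixed-point map in (2) is a $\frac14$-contraction. Hence $\theta^*$ is $2$-Lipschitz and $\nabla q$ is $4$-Lipschitz. The stationary relaxation of (1) replaces its constraint by $\mathbb E\,q(x,\mathbf y)=0$.

## 4 Our Method

Fix a preference vector $w$ with positive entries summing to one, reference values $z_i$, and $\mu\ge0$. Let

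$$
S(u)=\frac1\mu\log\Big(\frac1m\sum_{i=1}^m e^{\mu w_i(u_i-z_i)}\Big).
$$

For $\mu=0$ we use the limit, which is a linear scalarization. The method has a penalty $c\ge1$, a step size $\alpha$ and a horizon $T=n^2$.

### 4.1 Replay on One Task

A *transcript* is a sequence of shared iterates $x_0=0,x_1,\dots$ and weight vectors $a_0,a_1,\dots\in\mathbb R^m$.

To replay it on a task, first run $\lceil c\rceil$ unit gradient steps on $g(0,\cdot)$ from $0$. Let $y_0=\theta_0$ be the iterate with the smallest gradient. Then apply MOMEHA-type updates along the stored iterates:

$$
\begin{aligned}
G_t&=\nabla g(x_t,y_t)-\nabla g(x_t,\theta_t),\\
y_{t+1}&=y_t-\alpha\Big(\sum_i a_{t,i}\nabla_yf_i(x_t,y_t)+c\,G_{t,y}\Big),\\
\theta_{t+1}&=y_t-\gamma\nabla_yg(x_t,\theta_t).
\end{aligned}\tag{4}
$$

The task thus reaches the state it would have had if it had been present throughout training. Define

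$$
\varphi_t=\big(f_i(x_t,y_t)\big)_{i\le m},\qquad
\psi_t=\big(\nabla_xf_1(x_t,y_t),\dots,\nabla_xf_m(x_t,y_t),\ c\,G_{t,x}\big).
$$

### 4.2 The Replay Algorithm

Let $\delta_0=\sqrt{c/T}$. For $v\in\mathbb R^k$, let $[v]$ round each coordinate toward zero to a multiple of $\delta_0/\sqrt k$. Then $\|[v]-v\|\le\delta_0$.

> **Algorithm 1 (Replay).** Set $x_0=0$ and $\hat\varphi_{-1}=\varphi_{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. Draw $T$ new episodes if $n\mid t$, and $n$ new episodes otherwise. Replay the transcript up to step $t$ on each in turn. Let $\operatorname{avg}$ denote their average.
> 2. Set $\hat\varphi_t=\hat\varphi_{t-1}+\operatorname{avg}(\varphi_t-\varphi_{t-1})$.
> 3. If $n\mid t$, set $\hat\psi_t=\operatorname{avg}\psi_t$. Otherwise set $\hat\psi_t=\hat\psi_{t-1}+\operatorname{avg}(\psi_t-\psi_{t-1})$.
> 4. Set $a_t=[\nabla S(\hat\varphi_t)]$, $\ \Delta_t=\big[\sum_i a_{t,i}\hat\psi_{t,i}+\hat\psi_{t,m+1}\big]$ and $x_{t+1}=x_t-\alpha\Delta_t$.
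>
> **Output.** Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and return an encoding of $(\Delta_t,a_t)_{t<\tau}$. It determines $x_\tau$ and, through (4), the rule $\mathbf y_\tau$.

## 5 Theoretical Analysis

We use two assumptions. Their constants are normalized to one by rescaling the $f_i$ and $g$.

**Assumption 1 (Smoothness).** For every task, $f_i\ge0$, $\|\nabla f_i\|\le1$, and $\nabla f_i$ and $\nabla g$ are $1$-Lipschitz.

**Assumption 2 (Initial point).** One of the following holds for all tasks and all $i$:

- (a) $f_i(0,0)\le1$ and $\nabla_yg(0,0)=0$;
- (b) $f_i(0,\cdot)\le1$ and $g(0,0)-\inf_yg(0,y)\le1$.

### 5.1 Stationarity Measure

**Definition.** A pair $(x,\mathbf y)$ is *$(\varepsilon_c,\varepsilon_s)$-Pareto stationary* if there are a probability vector $\lambda$ and a number $p\ge0$ such that, with $R=\sum_i\lambda_i\nabla f_i(x,\mathbf y)+p\nabla q(x,\mathbf y)$,

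$$
\mathbb E\,q(x,\mathbf y)\le\varepsilon_c,\qquad \|\mathbb ER_x\|^2+\mathbb E\|R_y\|^2\le\varepsilon_s^2 .\tag{5}
$$

This is the multiplier residual certified by Jiang and Huang (2026), read in the space $\mathbb R^{d_x}\times L^2$. No bound on $p$ is imposed. Throughout, $N=\varepsilon_c^{-1}\varepsilon_s^{-2}$.

### 5.2 Convergence Results

**Theorem 1 (Replay).** Let Assumptions 1 and 2 hold, and let $\varepsilon_c,\varepsilon_s\in(0,1]$. If $\mu>0$, suppose also that $\varepsilon_c\le\varepsilon_s$. For suitable $c=\Theta(1/\varepsilon_c)$, $\alpha=\Theta(\varepsilon_c)$ and $T=\Theta(N)$, Algorithm 1 has the following properties.

1. It uses $O(N^{3/2})$ episodes, one at a time. It makes $O(N)$ queries in each, as does its decoder.
2. With probability at least $2/3$, its output has $O(Nd_x)$ bits and defines an $(\varepsilon_c,\varepsilon_s)$-Pareto stationary pair.

The constants depend only on $m$, $\mu$ and $\min_iw_i$.

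### 5.3 Lower Bounds

In Theorems 2–4, $\kappa,C>0$ are absolute constants, $0<\varepsilon_c,\varepsilon_s\le\kappa$, and $m,Q\ge1$ are arbitrary. All hard distributions satisfy Assumptions 1 and 2(a).

**Theorem 2 (Description length).** Let $d_x,d_y\ge CN\log(NQ)$. For every $Q$-query decoder there is a task distribution with the following property. No string of at most $\kappa Nd_x$ bits defines a rule $\mathbf y$ for which $(x,\mathbf y)$ is $(\varepsilon_c,\varepsilon_s)$-Pareto stationary for some $x$.

The string may be chosen with full knowledge of the distribution. For example, take $d_x=d_y$ and store $k$ checkpoints $(x,y)$ with $b$ bits per coordinate. Then $kb=\Omega(N)$ is necessary, whatever adaptation procedure within the query budget is used.

The hard instance places $M\asymp N$ stations on a circle, each with a secret key. Stationarity in $x$ forces $x$ to hold the key of its current station. That key forces a stationary response into a well attached to the station. An occupied well pushes $x$ forward at its own station and pulls it back with strength about $1/M$ elsewhere. These forces balance only when a constant fraction of all wells is occupied. One task reveals too few keys to achieve this, so the rest must be stored.

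**Theorem 3 (Episodes and queries).** Let $d_x,d_y\ge CN(N^{3/2}+\log Q)$. Consider a learner that makes at most $Q$ queries in total and keeps at most $\kappa N$ episodes open at once. There is a task distribution for which both statements below hold.

1. With probability at least $9/10$, either the learner's output $x$ belongs to no $(\varepsilon_c,\varepsilon_s)$-Pareto stationary pair, or the learner has made at least $\kappa N$ queries in each of at least $\kappa N^{3/2}$ episodes.
2. No rule computed with at most $\kappa N$ queries belongs to such a pair.

### 5.4 Description Length Under a PL Condition

The lower-level objectives behind Theorems 2 and 3 have stationary points but are unbounded below, so those theorems concern the stationary relaxation. The next result concerns problems for which the relaxation is exact.

**Theorem 4.** Theorem 2 remains true, with $N$ replaced by $1/(\varepsilon_c+\varepsilon_s^2)$, when the tasks are restricted as follows. All $f_i$ equal one known convex function. For every $x$, the function $g(x,\cdot)$ attains its minimum value $0$ and satisfies $\frac12\|\nabla_yg\|^2\ge\frac14g$.

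We do not claim that this bound is tight for the PL class.

## 6 Conclusion

Pareto stationarity for episodic bilevel problems with a nonconvex lower level can be reached with a number of queries that is independent of the dimension and of the number of tasks. In the high-dimensional worst case, the trained system must store $\Theta(Nd_x)$ bits, and a rounded training trajectory attains this bound.

Two questions remain open. The first is the optimal training cost when arbitrarily many episodes can be revisited. Our proof then gives only $\Omega(N)$ episodes and $\Omega(N^2)$ queries. The second is the sharp dependence on $\varepsilon_c$ when the lower level is bounded below.

## Appendix A. Theoretical Proof Details for the Replay Method

In this appendix $C$ depends only on $m$ and $\mu$, and $\mathbf E$ is expectation over training. On the Hilbert space $\mathbb R^{d_x}\times L^2(\mathcal D;\mathbb R^{d_y})$, define

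$$
\mathcal P(x,\mathbf y)=S(\mathbb Ef_1,\dots,\mathbb Ef_m)-S(0)+c\,\mathbb Eq .
$$

The map $\nabla S$ is $\mu$-Lipschitz. Its entries are nonnegative and have sum in $[\min_iw_i,1]$. Thus $\mathcal P\ge c\,\mathbb Eq\ge0$, and $\nabla\mathcal P$ is $Cc$-Lipschitz.

Given the transcript before step $t$, the quantities $y_t,\theta_t,\varphi_t,\psi_t$ are fixed functions of the task. By induction they have deterministic bounds, so all moments below are finite. Put

$$
Z_t=(x_t,\mathbf y_t),\qquad V_t=(Z_t-Z_{t+1})/\alpha,\qquad e_t=\|\theta_t-\theta^*(x_t,y_t)\|_2 .
$$

Under either part of Assumption 2, $\|\nabla_yg(0,y_0)\|^2\le2/c$ and $f_i(0,y_0)\le1$. By (3), $\mathcal P(Z_0)\le2$ and $e_0^2\le1/c$. With sums over $0\le t<T$, let

$$
\mathcal E=\sum_t\mathbf E\|V_t-\nabla\mathcal P(Z_t)\|^2,\qquad
\mathcal V=\sum_t\mathbf E\|V_t\|^2,\qquad
\mathcal M=\max_{t\le T}\mathbf E\,\mathcal P(Z_t).
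$$

### A.1 Auxiliary Lemma

**Lemma 5.** If $\mu=0$ or $n\le c^2$, then $\mathcal E\le C(c+c\mathcal M+c^2\alpha^2\mathcal V)$.

*Proof.* By (2), $\|G_t-\nabla q(x_t,y_t)\|_2\le e_t$. Since $\|\nabla f_i\|\le1$ and $\|a_t\|_1\le1$,

$$
\|V_t-\nabla\mathcal P(Z_t)\|^2\le C\big(\delta_0^2+c^2e_t^2+\|\hat\psi_t-\mathbb E\psi_t\|^2+\mu^2\|\hat\varphi_t-\mathbb E\varphi_t\|^2\big).\tag{6}
$$

The first term sums to $c$. The contraction in (2) gives $e_{t+1}\le e_t/4+2\alpha\|V_t\|$. Therefore $\sum_t\mathbf Ee_t^2\le C(1/c+\alpha^2\mathcal V)$.

By (2) and (3), $\|\nabla q\|^2\le\frac23q$. Together with the Lipschitz bounds, this gives

$$
\begin{aligned}
\|\psi_t\|_2^2&\le C\big(1+c\,\mathcal P(Z_t)+c^2e_t^2\big),\\
\|\psi_t-\psi_{t-1}\|_2&\le Cc\,\big(\alpha\|V_{t-1}\|+e_t+e_{t-1}\big),\\
\|\varphi_t-\varphi_{t-1}\|_2&\le C\alpha\|V_{t-1}\|,\qquad \|\varphi_0\|_2^2\le m .
\end{aligned}
$$

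Each batch is independent of the transcript replayed on it. The sampling errors are therefore martingale differences, and their variances add. A sampling error remains in $\hat\psi$ for at most $n$ steps and in $\hat\varphi$ for at most $T$ steps. Hence

$$
\begin{aligned}
\sum_t\mathbf E\|\hat\psi_t-\mathbb E\psi_t\|^2&\le\frac nT\sum_{n\mid t}\mathbf E\|\psi_t\|_2^2+\sum_{t\ge1}\mathbf E\|\psi_t-\psi_{t-1}\|_2^2\le C(c+c\mathcal M+c^2\alpha^2\mathcal V),\\
\sum_t\mathbf E\|\hat\varphi_t-\mathbb E\varphi_t\|^2&\le m+Cn\alpha^2\mathcal V .
\end{aligned}
$$

Substituting into (6) proves the lemma. ∎

### A.2 Proof of Theorem 1

**Descent.** Take $\alpha=\kappa/c$ with $\kappa$ small. Smoothness gives

$$
\mathcal P(Z_{t+1})\le\mathcal P(Z_t)-\tfrac\alpha2\|\nabla\mathcal P(Z_t)\|^2-\tfrac\alpha4\|V_t\|^2+\tfrac\alpha2\|V_t-\nabla\mathcal P(Z_t)\|^2 .
$$

Summing yields

$$
\mathcal M\le2+\tfrac\alpha2\mathcal E,\qquad \sum_t\mathbf E\|\nabla\mathcal P(Z_t)\|^2+\tfrac12\mathcal V\le\tfrac4\alpha+\mathcal E .
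$$

Lemma 5 now gives $\mathcal E\le Cc+C\kappa\mathcal E$. Fix $\kappa$ so that $C\kappa\le1/2$. Then

$$
\mathcal E,\ \mathcal V\le Cc,\qquad \mathbf E\,\mathbb Eq(Z_\tau)\le C/c,\qquad \mathbf E\|\nabla\mathcal P(Z_\tau)\|^2\le Cc/T .
$$

Dividing $\nabla\mathcal P(Z_\tau)$ by $\sum_i\partial_iS\ge\min_iw_i$ gives a residual of the form (5).

**Encoding.** Write an integer $k$ in unary with a sign and a terminator. This takes $|k|+2\le k^2+2$ bits. Thus $\Delta_t$ takes at most $d_x(2+\|\Delta_t\|^2/\delta_0^2)$ bits. The expected total is at most $d_x(2T+\mathcal V/\delta_0^2)\le Cd_xT$.

Encode $a_0$ and the differences $a_t-a_{t-1}$ in the same way. We have $\|a_0\|^2/\delta_0^2\le T$ and

$$
\|a_t-a_{t-1}\|\le2\delta_0+\mu\|\hat\varphi_t-\hat\varphi_{t-1}\|.
$$

By Jensen's inequality, $\sum_{t\ge1}\mathbf E\|\hat\varphi_t-\hat\varphi_{t-1}\|^2\le C\alpha^2\mathcal V$. So the weights take $CT$ bits in expectation.

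**Parameters.** Take $c=K/\varepsilon_c$ and $n=\lceil K\sqrt N\rceil$ with $K\ge2$ large. Then $c/T\le\varepsilon_s^2/K$. If $\varepsilon_c\le\varepsilon_s$, then $n\le2K\varepsilon_c^{-3/2}\le c^2$, as Lemma 5 requires.

Apply Markov's inequality to the gap, the squared residual and the length, each with failure probability $1/9$. This proves part 2. There are at most $2nT$ episodes, and each replay takes $O(c+T)$ queries. This proves part 1. ∎

## Appendix B. Reduction to a Single-Level Problem

From here on, $C$ and $O(\cdot)$ involve only absolute constants, and notation is local to each construction. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Since $\Gamma\ge0$ and $\Gamma''$ is bounded, $(\Gamma')^2\le C\Gamma$.

An *$M$-core* is a random smooth function $H(x,y)=H_0(x,y)+H_1(x,y;\xi)$ with the following properties, for an absolute constant $L$:

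- $H_0\ge0$ is known and convex, $H_0(0)\le LM$, and $|H_1|\le LM$;
- both parts have gradient norm at most $L\sqrt M$ and Hessian norm at most $L$.

A pair $(x,\mathbf y)$ is *$\eta$-critical* for $H$ if some real random variable $\omega$ satisfies

$$
\|\omega-1\|_2\le\eta,\qquad\|\mathbb E\,\omega\nabla_xH\|\le\eta,\qquad\|\omega\nabla_yH\|_2\le\eta .\tag{7}
$$

For such a pair, the event $\mathcal B=\{\|\nabla_yH\|\ge\frac12\}$ satisfies

$$
\|\omega\mathbf 1_{\mathcal B}\|_2\le2\eta,\qquad\Pr(\mathcal B)\le9\eta^2 .\tag{8}
$$

### B.1 Embedding a Core

**Lemma 6.** For every $\eta\in(0,1)$ and $L$ there is $\kappa_0>0$ with the following property. Let $\varepsilon_c,\varepsilon_s\le\kappa_0$, and suppose that either

- (a) $M\le\kappa_0N$, or
- (b) $M\le\kappa_0/(\varepsilon_c+\varepsilon_s^2)$.

Then every $M$-core yields a task distribution that satisfies Assumptions 1 and 2(a) and has at most two extra lower-level coordinates. After these coordinates are dropped and the others are rescaled, every $(\varepsilon_c,\varepsilon_s)$-Pareto stationary pair is $\eta$-critical.

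Each query is answered by one query to $H$, together with the value $H(0)$ in case (b). In case (b) the tasks have the properties listed in Theorem 4.

*Proof.* Let $\ell$ vanish on $(-\infty,-3]$ and have derivative $\ell'(s)=\frac14\min\{1,(s+3)_+\}$. Then $\ell$ is convex and $\ell(0)=5/8$. All $f_i$ will equal one function $f$, so $R=\nabla f+p\nabla q$. Let $\kappa$ be a small absolute constant. In this proof $y$ denotes only the core's lower-level coordinates.

**(a) Construction.** Put $\delta=20\sqrt{\varepsilon_c}/(\kappa\eta)\le1$ and

$$
h(x,y)=\frac{H\big(\sqrt M(x,y)/\delta\big)+LM}{3LM}.
$$

Then $h\ge0$, $h(0)\le1$, $\|\nabla h\|\le\delta^{-1}$ and $\|\nabla^2h\|\le\delta^{-2}$. The lower-level variable is $(y,r,s)$. With $\rho=r/\delta$ and $a=h(x,y)-s-1$, set

$$
f=\ell(s),\qquad g=\delta^2\Phi(\rho,a),\qquad\Phi(\rho,a)=\tfrac14\rho|\rho|+\kappa\tanh(\rho)\,\Gamma(a).
$$

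The gradient of $g$ is $(\frac12+C\kappa)$-Lipschitz and vanishes at the origin. So both assumptions hold.

If $s<-2$, then $\Gamma(a)=1$ and $\Phi_\rho=|\rho|/2+\kappa\operatorname{sech}^2\rho\ge\kappa/3$. By (3), $q\ge\kappa^2\delta^2/90$ there. The gap bound in (5) therefore gives $\Pr(s<-2)\le\eta^2/4$.

**The residual.** Let tildes denote values at the proximal point, and let $b=\Phi_a=\kappa\tanh(\rho)\Gamma'(a)$. By (2),

$$
\rho-\tilde\rho=\gamma\tilde\Phi_\rho\ge|\tilde\rho|/8,\qquad
y-\tilde y=\gamma\delta^2\tilde b\,\widetilde{\nabla_yh},\qquad
s-\tilde s=-\gamma\delta^2\tilde b .
$$

Hence $|\tilde b|\le C\kappa\min\{1,\rho-\tilde\rho\}$ and $|a-\tilde a|\le|\tilde b|/2$. Also $\|\nabla h-\widetilde{\nabla h}\|\le\frac14\|\widetilde{\nabla_yh}\|$, which implies $\|\nabla h-\widetilde{\nabla h}\|\le\frac13\|\nabla_yh\|$.

Put $\omega_0=p\delta^2(b-\tilde b)$ and $E=p\delta^2\tilde b(\nabla h-\widetilde{\nabla h})$. Then (2) gives

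$$
R_s=\ell'(s)-\omega_0,\qquad R_r=p\delta(\Phi_\rho-\tilde\Phi_\rho),\qquad R_{x,y}=\omega_0\nabla h+E,
$$

and $\|E\|\le\frac13p\delta^2|\tilde b|\,\|\nabla_yh\|$. We bound $E$ uniformly in $p$.

- If $\rho\tilde\rho\le0$, then $b\tilde b\le0$, so $|\tilde b|\le|b-\tilde b|$. Thus $\|E\|\le\frac13\|\omega_0\nabla_yh\|\le\frac13(\|R_y\|+\|E\|)$. It follows that $\|E\|\le\frac12\|R_y\|$.
- If $\rho\tilde\rho>0$, then $\big||\rho|-|\tilde\rho|\big|=\rho-\tilde\rho$. So $|\Phi_\rho-\tilde\Phi_\rho|\ge(\frac12-C\kappa)(\rho-\tilde\rho)\ge|\tilde b|$. It follows that $\|E\|\le\frac13p\delta|\tilde b|\le\frac13|R_r|$.

Therefore $\|E\|_2\le\varepsilon_s$. Take $\omega=4\omega_0$. Then $\|\omega-1\|_2\le4\varepsilon_s+\eta/2\le\eta$. Both $\|\mathbb E\omega\nabla_xh\|$ and $\|\omega\nabla_yh\|_2$ are at most $8\varepsilon_s$.

Since $\nabla H=3L\delta\sqrt M\,\nabla h$ at corresponding points, (7) holds once $24L\delta\sqrt M\varepsilon_s\le\eta$. This follows from $M\le\kappa_0N$.

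**(b) Construction.** Put

$$
h_0=\frac{\kappa}{LM}H_0(\sqrt M\,\cdot),\qquad h_1=\frac\kappa{LM}\big(H_1(\sqrt M\,\cdot)-H_1(0)\big).
$$

Let $\chi:\mathbb R\to[0,1]$ be a smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. The lower-level variable is $(y,s)$. Set

$$
a=s-\chi(s)h_1(x,y),\qquad f=\ell(s)+\tfrac14h_0,\qquad g=\tfrac14a^2 .
$$

Let $e_s$ be the unit vector of the coordinate $s$. Then $\nabla a=e_s+O(\kappa)$ and $\nabla^2a=O(\kappa)$, and $\nabla^2a$ vanishes for $|s|\ge2$. Consequently,

$$
\nabla^2g=\tfrac12\nabla a\nabla a^\top+O(\kappa\min\{1,|a|\}).
$$

Both assumptions and the PL inequality follow. The minimum $0$ is attained at $s=h_1$. By (3), $q\ge a^2/80$.

**The residual.** Fix a point, and let $\varrho=\min\{1,|a|\}$ and $\mathbf n=(-\nabla h_1,1)$ there. Then $\nabla a=\mathbf n+O(\kappa\varrho)$. Indeed, equality is exact for $|s|\le1$, and otherwise $\varrho\ge\frac12$.

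Let $d$ be this point minus its proximal point. By (2) and (3), $\|d\|\le|a|$, and $d$ is a multiple of $e_s+O(\kappa)$. So $|\langle\mathbf n,d\rangle|\ge\|d\|/2$. On the segment joining the two points, $\nabla^2g=\frac12\mathbf n\mathbf n^\top+O(\kappa\varrho)$. Hence

$$
\nabla q=\tfrac12\langle\mathbf n,d\rangle\big(\mathbf n+O(\kappa\varrho)\big),\qquad
\nabla_{x,y}q=\partial_sq\,\big(-\nabla h_1+O(\varrho)\big).
$$

Moreover, $p\,\partial_sq=R_s-\ell'(s)=R_s-\frac14+O(\varrho)$. It follows that

$$
R_{x,y}=\tfrac14\nabla(h_0+h_1)+O(|R_s|+|a|).
$$

The error has $L^2$ norm $O(\varepsilon_s+\sqrt{\varepsilon_c})$. Since $\nabla(h_0+h_1)=\kappa\nabla H/(L\sqrt M)$, condition (7) holds with $\omega=1$. ∎

### B.2 Keys and Scores

Let $\nu(y)=\sqrt{1+\|y\|^2}$ and $\pi=\nabla\nu=y/\nu$. Then $\|\pi\|<1$, and the first two derivatives of $\pi$ are bounded independently of the dimension.

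A *key* is a vector $u\in\{\pm D^{-1/2}\}^D$, and its *score* at $y$ is $\langle u,\pi(y)\rangle$. For a uniform key and a fixed $y$, Hoeffding's inequality gives

$$
\Pr\big(\langle u,\pi(y)\rangle>\tfrac14\big)\le e^{-D/32}.\tag{9}
$$

**Lemma 7.** If $s=\langle u,\pi(y)\rangle\le\frac12$ and $\lambda\ge3$, then $\|\pi(y)-\lambda\nabla s\|\ge\frac12$.

*Proof.* We have $\nabla s=(u-s\pi)/\nu$, $\ \langle\pi,\nabla s\rangle=s/\nu^3$ and $\|u-s\pi\|^2\ge1-2s^2$. If $|s|\le\frac12$, the squared norm is at least $1+(\lambda^2/2-\lambda-1)/\nu^2\ge1$. If $s<-\frac12$, it is at least $\|\pi\|^2\ge s^2>\frac14$. ∎

## Appendix C. Theoretical Proof Details for the Description Bound

### C.1 The Cyclic Core

Let $M\ge72$ be even. Write $x=(t,X)$ with $t\in\mathbb R$ and $X=(X_0,X_1)\in(\mathbb R^D)^2$. Write $y=(y_1,\dots,y_M)\in(\mathbb R^{D'})^M$.

The distribution is indexed by *shared keys* $u_1,\dots,u_M\in\mathbb R^D$. A task consists of independent uniform keys $v_1,\dots,v_M\in\mathbb R^{D'}$ and an independent uniform phase $\phi\in[0,1]$.

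Let $|t-j|$ denote distance modulo $M$, and define

$$
\sigma_j=\langle u_j,\pi(X_{j\bmod2})\rangle,\qquad s_j=\langle v_j,\pi(y_j)\rangle,\qquad\zeta_j(t)=\Gamma(1-|t-j|),
$$

$$
U_k(t)=2\sum_{j\equiv k\ (\mathrm{mod}\ 2)}\Gamma\big(\tfrac54-|t-j|\big)u_j,\qquad U=(U_0,U_1).
$$

If $|t-j|\le\frac12$, then $\zeta_j(t)=1$ and $U_{j\bmod2}(t)=2u_j$.

Let $\bar\zeta\le\frac3{2M}$ be the mean of $\zeta_j$ over a period, and let $\Sigma_j(t)=\int_0^t(\zeta_j-\bar\zeta)$. This function is periodic, and $|\Sigma_j|\le\frac32$. Fix a smooth $1$-periodic function $\beta\ge0$ with mean one, supported in $[0,\frac18]$ modulo $1$.

For absolute constants $K$ and $A$ chosen below, set

$$
\begin{aligned}
H_0={}&K\nu(X)+\sum_j\nu(y_j),\\
H_1={}&K\beta(t/M-\phi)\big(\nu(X-U(t))-\nu(X)\big)\\
&-3\sum_j\zeta_j(t)\Gamma(\sigma_j)s_j-A\sum_j\big(2+\Sigma_j(t)\big)\Gamma(s_j).
\end{aligned}
$$

We call the three parts of $H_1$ the *track*, *gate* and *well* terms.

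Near any $t$, the track and gate terms involve only a bounded number of indices. The $yy$-Hessian of the well term is block diagonal, and $\sum_j(|\Sigma_j'|+|\Sigma_j''|)\le C$. Hence $H$ is an $M$-core, and $\|\nabla_xH\|\le C$ everywhere.

### C.2 Auxiliary Lemmas

Let $\mathcal C$ be the event that the rule's output has $s_j>\frac14$ for more than $M/3$ indices $j$.

**Lemma 8.** There are absolute constants $K,A,\eta>0$ such that, for all shared keys, every $\eta$-critical pair has $\Pr(\mathcal C)>\eta$.

*Proof.* Let $e=-(1,U'(t))$, which has bounded norm. Let $C_0$ bound the derivative of the gate term along $e$ and along every unit $x$-direction. This constant does not depend on $K$ or $A$. Take $K=3(C_0+1)$ and $A=2(C_0+1)$.

Since $\nabla_xH$ is bounded, (7) gives $\|\mathbb E\nabla_xH\|\le C\eta$. The track term does not involve $y$, and its mean plus $K\nu(X)$ equals $K\nu(X-U(t))$.

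Suppose $\|X-U(t)\|>\frac12$. Then $\|\mathbb E\nabla_XH\|\ge K/\sqrt5-C_0\ge1$, which is impossible for small $\eta$.

So $\|X-U(t)\|\le\frac12$. Choose $j$ with $|t-j|\le\frac12$. Then $\sigma_j\ge1.5/\sqrt{7.25}>\frac12$. Therefore

$$
\nabla_{y_j}H=\pi(y_j)-\big(3+A(2+\Sigma_j)\Gamma'(s_j)\big)\nabla s_j .
$$

By Lemma 7, $\Gamma(s_j)=1$ outside $\mathcal B$.

Now differentiate along $e$. The function $\nu(X-U(t))$ has derivative zero in this direction. The gate term contributes at least $-C_0$. Outside $\mathcal B\cup\mathcal C$, the well term contributes

$$
A\sum_k(\zeta_k-\bar\zeta)\Gamma(s_k)\ge A\Big(1-\frac3{2M}\cdot\frac M3\Big)=C_0+1 .
$$

Thus

$$
C\eta\ge\mathbb E\langle e,\nabla_xH\rangle\ge1-C\big(\Pr(\mathcal B)+\Pr(\mathcal C)\big).
$$

By (8), this forces $\Pr(\mathcal C)>\eta$ when $\eta$ is small. ∎

A query *opens* index $j$ if it has $\sigma_j>\frac14$.

**Lemma 9.** Consider an algorithm that makes at most $Q'$ queries to one task.

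1. Fix any shared keys. With probability at least $1-MQ'e^{-D'/32}$, no query has $s_j>\frac14$ unless an earlier query opened $j$.
2. Suppose the shared keys are independent and uniform, the algorithm is chosen independently of them, and $Q'\le e^{D/32}$. Then more than $M/3$ indices are opened with probability at most $2^M(Q'e^{-D/32})^{M/6}$.

*Proof.* Condition on the algorithm's random bits.

1\. Fix everything except $v_j$. At a query with $\sigma_j,s_j\le\frac14$, the terms containing $v_j$ vanish together with their gradients. Compare the true run with the run in which these terms are deleted. The two make the same queries up to and including the first one with $\sigma_j>\frac14$ or $s_j>\frac14$. The second run is independent of $v_j$. Apply (9), and sum over queries and indices.

2\. Fix the task. Let $J$ be the set of $j$ for which $\beta(t/M-\phi)=0$ whenever $|t-j|<1$. At most $M/8+3\le M/6$ indices lie outside $J$. Fix their keys too. A key $u_j$ with $j\in J$ occurs only in gate term $j$. That term vanishes with its gradient unless the query opens $j$.

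Put $k=\lceil M/6\rceil$. Fix a set $I\subseteq J$ of size $k$ and times $\tau_j\le Q'$ for $j\in I$. Define a modified run as follows. When answering query $\tau$, delete the gate terms of all $j\in J$ except those with $j\in I$ and $\tau_j\le\tau$.

In this run, query $\tau$ depends on the unfixed keys only through those with $\tau_j<\tau$. Applying (9) in time order, the probability that query $\tau_j$ opens $j$ for every $j\in I$ is at most $e^{-kD/32}$.

Suppose the true run opens more than $M/3$ indices. Then it opens at least $k$ in $J$. Let $I$ consist of the first $k$ of these, with ties broken arbitrarily, and let $\tau_j$ be their first opening times. The true and modified runs make the same queries through time $\max_j\tau_j$. A union bound over at most $2^M(Q')^k$ choices finishes the proof. ∎

### C.3 Proof of Theorems 2 and 4

Take $\eta$ from Lemma 8. Let $M$ be the largest even integer allowed by Lemma 6(a) for Theorem 2, or by Lemma 6(b) for Theorem 4. For small tolerances, $M\ge72$. Put

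$$
D=\lfloor(d_x-1)/2\rfloor\ge d_x/3,\qquad D'=\lfloor(d_y-2)/M\rfloor,
$$

and leave any remaining coordinates unused.

By Lemma 6, each string turns the decoder into an algorithm for $H$. Add a query at the origin, and treat the output as a final query with $x=0$. This gives at most $Q'=Q+2$ queries.

Let $B=Md_x/1000$. If the constant in the dimension condition is large enough, then $Q'\le e^{D/128}$ and

$$
MQ'e^{-D'/32}\le\frac\eta2,\qquad 2^M(Q'e^{-D/32})^{M/6}\le2^Me^{-Md_x/768}\le e^{-B},\qquad 2^{B+1}e^{-B}\le\frac\eta2 .
$$

For each string of length at most $B$, consider the probability, given the shared keys, that it opens more than $M/3$ indices. There are fewer than $2^{B+1}$ such strings. By Lemma 9(2), the sum of these probabilities has mean at most $\eta/2$ over uniform shared keys. Fix shared keys for which the sum is at most $\eta/2$.

By Lemma 9(1), every such string then has $\Pr(\mathcal C)\le\eta$. By Lemma 8, its rule is $\eta$-critical at no $x$. By Lemma 6, it is $(\varepsilon_c,\varepsilon_s)$-Pareto stationary at no $x$. ∎

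## Appendix D. Theoretical Proof Details for the Oracle Bounds

### D.1 The Nested Core

Let $M=n^2$, $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_M)$. All blocks lie in $\mathbb R^D$, with $D\ge n^3$. Put $X_j=x_j/n$.

The distribution is indexed by shared keys $u_1,\dots,u_n$. A task consists of uniform keys $v_1,\dots,v_M$ and *hints* $\hat u_1,\dots,\hat u_n\in\{\pm D^{-1/2}\}^D$. Given the shared keys, all coordinates are independent and $\mathbb E\hat u_j=u_j/n$. Define

$$
\sigma_j=\langle u_j,\pi(X_j)\rangle,\quad\Gamma_j=\Gamma(\sigma_j),\quad b_j=\langle\hat u_j-u_j/n,\pi(X_j)\rangle,\quad s_k=\langle v_k,\pi(y_k)\rangle,
$$

with $\Gamma_0=s_0=1$. Let $\Theta_j=\Gamma_{j-1}\prod_{k=j}^n(1-\Gamma_k)$ and $Z=\sum_j\Theta_jb_j$. Set

$$
W=-\frac3n\sum_j\Gamma_{j-1}(1+\sigma_j)-3Z-6,\qquad\Lambda=\Gamma\Big(\frac1M\sum_{k=1}^M\Gamma(s_k)\Big),
$$

$$
H_0=n\sum_j\nu(X_j)+\sum_k\nu(y_k),\qquad H_1=-3\sum_{k=1}^M\Gamma(s_{k-1})(1+s_k)+M\Lambda W .
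$$

### D.2 Auxiliary Lemmas

**Lemma 10.** We have $W\le0$, and $H$ is an $M$-core.

*Proof.* Consider independent trials with success probabilities $\Gamma_0,\dots,\Gamma_n$, and let $J$ be the last success. Then $Z$ is the mean of $b_{J+1}$, where $b_{n+1}=0$. So $|Z|\le2$ and $W\le0$.

Put $P_k=\prod_{i>k}(1-\Gamma_i)$ and, for $k<l$, $P_{kl}=\prod_{i>k,\,i\ne l}(1-\Gamma_i)$. Considering the last success and the last two successes gives

$$
\sum_{k\ge0}\Gamma_kP_k=1,\qquad\sum_{0\le k<l}\Gamma_k\Gamma_lP_{kl}\le1 .
$$

Regard $Z$ as a multilinear function of the $\Gamma_k$ and $b_j$. Then, for $k<l$,

$$
|\partial_{\Gamma_k}Z|\le4P_k,\qquad|\partial_{\Gamma_k}\partial_{\Gamma_l}Z|\le4P_{kl},\qquad\partial_{b_{k+1}}Z=\Gamma_kP_k .
$$

The derivative of the last expression in $\Gamma_l$ is $P_k$ for $l=k$, is $-\Gamma_kP_{kl}$ for $l>k$, and is zero otherwise.

Now use $\|\nabla_X\Gamma_k\|^2\le C\Gamma_k$. The chain rule shows that $\nabla_XZ$ is bounded. It also splits $\nabla_X^2Z$ into a bounded block-diagonal part and a remainder. The squared Frobenius norm of the remainder is at most $C\sum_k\Gamma_kP_k+C\sum_{k<l}\Gamma_k\Gamma_lP_{kl}\le C$.

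Thus $W$ and its first two $X$-derivatives are bounded. Also $\|\nabla\Lambda\|\le C/n$ and $\|\nabla^2\Lambda\|\le C/M$. The first sum in $H_1$ has a block-tridiagonal Hessian with bounded blocks. The core bounds follow. ∎

**Lemma 11.** For a small absolute $\eta$, every $\eta$-critical pair has $\Pr(s_M>\frac12)\ge\frac12$ and $\sigma_n>\frac12$.

*Proof.* Suppose $k$ is the first index with $s_k\le\frac12$. Since $W\le0$, we have $\nabla_{y_k}H=\pi(y_k)-\lambda\nabla s_k$ with $\lambda\ge3$. By Lemma 7, the event $\mathcal B$ occurs. So outside $\mathcal B$ all $s_k$ exceed $\frac12$ and $\Lambda=1$. By (8), the first claim holds and $\|\omega\Lambda-1\|_2\le3\eta$.

Suppose $j$ is the first index with $\sigma_j\le\frac12$. Since $\mathbb EZ=0$, the $x_j$-gradient of $H_0+M\,\mathbb EW$ is $\pi(X_j)-\lambda\nabla_{X_j}\sigma_j$ with $\lambda\ge3$. By Lemma 7 its norm is at least $\frac12$. Let $e$ be its direction, and write

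$$
\langle e,\nabla_{x_j}H\rangle=Y_0+\Lambda Y,\qquad Y_0=\langle e,\pi(X_j)\rangle,\qquad Y=M\langle e,\nabla_{x_j}W\rangle .
$$

Then $Y_0+\mathbb EY\ge\frac12$ and $|\mathbb EY|\le C$. With $\partial_e$ the derivative in $X_j$ along $e$,

$$
Y-\mathbb EY=-3n\sum_k\big\langle\hat u_k-u_k/n,\ \partial_e(\Theta_k\pi(X_k))\big\rangle .
$$

This has variance at most $Cn^3/D\le C$. Hence $\mathbb E\,\omega(Y_0+\Lambda Y)\ge\frac12-C\eta$, which contradicts (7) for small $\eta$. ∎

### D.3 Proof of Theorem 3

Apply Lemma 6(a) with the largest admissible square $M=n^2$ and with $D=\lceil n^3+C\log(nQ)\rceil$. Leave any remaining coordinates unused, and draw the shared keys uniformly.

**Unlocking an episode.** Call a query *unlocked* if $\Lambda>0$. The answer to any other query involves neither the shared keys nor the hints. An unlocked query has $s_l>\frac14$ for some $l>M/4$.

Fix an episode, and modify the run by answering its $i$th query with $\Gamma(s_l)$ replaced by $0$ for all $l\ge i$. Its $i$th query is then independent of $v_i,\dots,v_M$. The two runs agree until, for some $i$, the $i$th query has $s_l>\frac14$ with $l\ge i$.

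By (9), with probability at least $1-M^2e^{-D/32}$, none of the episode's first $\lfloor M/4\rfloor$ queries has such a score. In particular, none of them is unlocked.

This holds for all shared keys. Treating a rule's output as one more query and applying Lemma 11 proves part 2.

**Learning one shared key.** Treat the learner's output as a final query with $y=0$. The *level* of a query is the largest $j$ with $\sigma_j>\frac14$, or $0$ if there is none.

At level $j-1$, the answer is unchanged if $\Gamma_l$ is replaced by $0$ for all $l\ge j$. The $j$th terms of $W$ then combine into

$$
-\tfrac3n\Gamma_{j-1}-3\Gamma_{j-1}\langle\hat u_j,\pi(X_j)\rangle .
$$

So the answer involves only the shared keys $u_1,\dots,u_{j-1}$ and the hints $\hat u_1,\dots,\hat u_j$.

For each $j$, prepare a list of independent hints for $u_j$. An episode takes the next entry of list $j$ when it first receives an unlocked query of level at least $j-1$. This does not change the law of the run.

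Let $\tau_j$ be the first query of level at least $j$, let $\tau_0=1$, and put $k=\lfloor M/64\rfloor$. Let $E_j$ be the event that query $\tau_j$ exists and has $\sigma_j>\frac14$, although earlier queries used at most $k$ entries of list $j$.

Consider the run in which $\Gamma_l=0$ for all $l\ge j$ and levels are computed from $\sigma_1,\dots,\sigma_{j-1}$. Stop it when entry $k+1$ of list $j$ is needed. On $E_j$ it makes the same queries as the true run through $\tau_j$. Its queries depend on $u_j$ only through the first $k$ entries of that list.

If these entries were uniform and independent of $u_j$, then by (9) some query would have $\sigma_j>\frac14$ with probability at most $(Q+1)e^{-D/32}$. The likelihood ratio of the true law to this one has second moment $(1+n^{-2})^{kD}\le e^{D/64}$. By the Cauchy–Schwarz inequality,

$$
\Pr(E_j)\le\sqrt{Q+1}\,e^{-D/128}.
$$

**Counting.** By the choice of $D$, with probability at least $9/10$ no $E_j$ occurs and every episode with an unlocked query receives more than $M/4$ queries. By averaging, this also holds for some fixed shared keys. Fix them and work on this event.

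Suppose the output belongs to a stationary pair. By Lemmas 6 and 11 it has level $n$, so every $\tau_j$ exists. Query $\tau_j$ has level exactly $j$. Indeed, at a level $l>j$, list $l$ would still be unused and $E_l$ would occur.

Since $E_j$ fails, more than $k$ distinct episodes receive an unlocked query during $[\tau_{j-1},\tau_j)$. At most $\kappa N\le k/2$ of them were opened before this interval. The $n$ intervals are disjoint, so at least $nk/2=\Omega(N^{3/2})$ distinct episodes receive an unlocked query. Each of them receives more than $M/4=\Omega(N)$ queries. This proves part 1. ∎

Without the limit on open episodes, the first interval alone gives the weaker bounds stated in Section 6.
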